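# Unbiased Moment Estimators of Population Spectral Distribution: Asymptotic Normality for Orders $o(n^{1/3})$ in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study exactly unbiased estimators of the moments of the Population Spectral Distribution (PSD) of a $p\times p$ covariance matrix $\Sigma$. The $n$ observations are linear transforms of vectors with centered i.i.d. entries and a finite fourth moment. We prove a joint central limit theorem for the estimators of orders $k=o(n^{1/3})$. The covariance is explicit and has an unbiased, ratio-consistent estimator. The dimension, the nonzero matrix $\Sigma$ and the value of the fourth moment are unrestricted. The exponent $1/3$ is best possible: for normal data and suitable $(p,\Sigma)$, asymptotic normality fails at $k\asymp(n\log n)^{1/3}$. As an application, we extend a test for the order of a bounded PSD to unknown kurtosis and to a range of dimensions with $p/n\to\infty$.

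**Keywords** Central limit theorem • Covariance matrix • Growing order • High dimension • Population spectral distribution • U-statistic

## 1 Introduction

Many questions about a large covariance matrix $\Sigma$ concern only the distribution $H_p$ of its eigenvalues. When $p$ is not small compared with $n$, the sample eigenvalues do not estimate $H_p$, and a standard remedy is to estimate the moments $\gamma_k=p^{-1}\operatorname{tr}\Sigma^k$. Bai, Chen and Yao [1] do so by inverting the Marchenko–Pastur relations. Qin and Li [17] remove the leading bias of these estimators and prove a central limit theorem (CLT) with mean zero and explicit covariance. Their theorem requires a fixed $k$, a limit $p/n\to c\in(0,\infty)$, a bounded and convergent spectrum, and the fourth moment of the normal law. They point out that other fourth moments produce terms which depend on the eigenvectors of $\Sigma$ and are difficult to estimate.

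For fixed test functions and bounded $\Sigma$, CLTs for sample spectral statistics cover general fourth moments [14], the regime $p/n\to\infty$ [18], and dependent coordinates [20]. Estimation of $\operatorname{tr}f(\Sigma)$ is studied in [5, 10]. Unbiased moment estimators of low order appear in [4, 9]. Li, Nguyen and Woodruff [12] introduce the unbiased cycle estimator of arbitrary order. Kong and Valiant [11] bound the error of a fast version of it under four moments, with a constant that grows faster than $k^{3k}$. For growing orders, Banerjee and Ma [3] prove a CLT for related signed cycles of length $o(\sqrt{\log n})$ in spiked models. Péché [15] treats traces of high powers of the sample covariance matrix when $\Sigma$ is a multiple of the identity.

Our contribution is a limit theory for the cycle estimator of [12] that removes all four requirements of [17]. The order may grow like $o(n^{1/3})$, uniformly in $p$ and $\Sigma$, and this range is optimal up to a factor $(\log n)^{1/3}$. The eigenvector terms disappear from the mean, and their contribution to the variance is estimated automatically.

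Section 2 gives the estimators and the main results, and Sect. 3 applies them to the order test of [16]. Remarks follow in Sect. 4. The proofs are collected in Sect. 5.

## 2 Moments of a PSD and Their Unbiased Estimators

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Sigma$, and put $t_k=\operatorname{tr}\Sigma^k=p\gamma_k$. Write $(n)_k=n(n-1)\cdots(n-k+1)$, and let $\sum^*$ denote a sum over distinct indices in $\{1,\dots,n\}$. For observations $\mathbf x_1,\dots,\mathbf x_n$, define

$$\pi_k(i_1,\dots,i_k)=(\mathbf x_{i_1}^\top\mathbf x_{i_2})(\mathbf x_{i_2}^\top\mathbf x_{i_3})\cdots(\mathbf x_{i_k}^\top\mathbf x_{i_1}),\qquad T_k=\frac1{(n)_k}\sum\nolimits^*\pi_k,\qquad \hat\gamma_k=\frac{T_k}p .$$

We estimate covariances by the usual unbiased construction for U-statistics, see [19]:

$$\hat V_{kl}=T_kT_l-\frac1{(n)_{k+l}}\sum\nolimits^*\pi_k(i_1,\dots,i_k)\,\pi_l(i_{k+1},\dots,i_{k+l}).$$

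All limits are taken as $n\to\infty$.

**Assumption (a)** We have $\mathbf x_i=\Sigma^{1/2}\mathbf w_i$, where the entries of $\mathbf w_1,\dots,\mathbf w_n$ are independent copies of a fixed real variable $w$ with $Ew=0$, $Ew^2=1$ and $Ew^4<\infty$. The dimension $p$ and the matrix $\Sigma\neq0$ may depend on $n$ in any way.

**Assumption (b)** The largest order $K=K_n$ satisfies $K^3/n\to0$.

For a word $J=(j_1,\dots,j_r)\in\{1,\dots,p\}^r$ and positive integers $a=(a_1,\dots,a_r)$, put

$$\lambda_J^a=\lambda_{j_1}^{a_1}\cdots\lambda_{j_r}^{a_r},\qquad \varphi_k(J)=\sum_{a_1+\dots+a_r=k}\lambda_J^a .$$

With $\Delta=Ew^4-3$, define

$$\sigma^{(r)}_{kl}=\frac{2kl}{rn^r}\sum_J\varphi_k(J)\varphi_l(J),\qquad \sigma_k^2=\sum_{r\ge1}\sigma_{kk}^{(r)},$$

$$\psi_{kl}=\sum_{r\ge1}\sigma^{(r)}_{kl}+\frac{\Delta kl}{n}\sum_{i=1}^p(\Sigma^k)_{ii}(\Sigma^l)_{ii},\qquad \Psi=(\psi_{kl})_{k,l\le K}.\tag{1}$$

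The first sum in (1) is the coefficient of $u^kv^l$ in $-2kl\log\big(1-n^{-1}\sum_{a,b\ge1}t_{a+b}u^av^b\big)$. Since $\sigma_{kk}^{(1)}=2k^2t_{2k}/n$, the last term of (1) is at most $|\Delta|\sigma_k\sigma_l/2$ in absolute value, and

$$\psi_{kk}\ge\min\{1,(Ew^4-1)/2\}\,\sigma_k^2.\tag{2}$$

**Theorem 1** *Under Assumptions* (a) *and* (b)*, the following hold uniformly in $1\le k,l\le K$.*

(i) *$ET_k=t_k$. For large $n$, with $C$ depending only on $Ew^4$,*
$$|\operatorname{Cov}(T_k,T_l)-\psi_{kl}|\le C(K^3/n)^{1/2}\sigma_k\sigma_l .$$

(ii) *For any vectors $\alpha=\alpha_n\in\mathbb R^K$ with $\sum_k|\alpha_k|\sigma_k=O(1)$, the Lévy distance between the law of $\sum_k\alpha_k(T_k-t_k)$ and $N(0,\alpha^\top\Psi\alpha)$ tends to zero.*

(iii) *$E\hat V_{kl}=\operatorname{Cov}(T_k,T_l)$ and $E|\hat V_{kl}-\psi_{kl}|=o(\sigma_k\sigma_l)$.*

*In particular, if $Ew^4>1$, then for every sequence $k=k_n\le K$,*
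$$p(\hat\gamma_k-\gamma_k)\big/\hat V_{kk}^{1/2}\xrightarrow{D}N(0,1).$$

Theorem 1 gives $\hat\gamma_k$ both properties established for the estimators in [17, Theorem 1]. Indeed, if $k$ is fixed and $\|\Sigma\|$ is bounded, then $\varphi_k(J)\le C\lambda_{j_1}\cdots\lambda_{j_r}$, so

$$\sigma_k^2\le C\{p/n+(p/n)^k\}.\tag{3}$$

When $p/n\to c\in(0,\infty)$, this gives $\operatorname{Var}\hat\gamma_k=O(n^{-2})$, and hence $\hat\gamma_k-\gamma_k\to0$ almost surely. If also $H_p$ converges and $\Delta=0$, then each $\psi_{kl}$ converges, and (ii) gives a centered joint normal limit for finitely many $p(\hat\gamma_k-\gamma_k)$.

The next result shows that the exponent in Assumption (b) cannot be improved.

**Theorem 2** *Let $w\sim N(0,1)$, and let $k=k_n$ satisfy $\liminf k^3/(n\log n)>0$ and $k^2/n\to0$. There are dimensions $p_n$ and matrices $\Sigma$ with $\|\Sigma\|=1$ such that $(T_k-a_n)/b_n$ does not converge in distribution to $N(0,1)$ for any constants $a_n$ and $b_n>0$.*

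The example has a single spike just above the transition of Baik, Ben Arous and Péché [2].

## 3 Test Procedure

Fix $k_0\ge1$. Following [16], we test the null hypothesis that $H_p$ has at most $k_0$ support points. The Hankel determinant $D(k_0)=\det(\gamma_{i+j})_{0\le i,j\le k_0}$, where $\gamma_0=1$, is zero under this hypothesis and positive otherwise.

Let $g$ be its gradient in $(\gamma_1,\dots,\gamma_{2k_0})$. Substituting $\hat\gamma_j$ for $\gamma_j$ gives $\widehat D(k_0)$ and $\hat g$. Put $\hat s^2=\sum_{i,j}\hat g_i\hat g_j\hat V_{ij}$.

**Assumption (c)** The norm $\|\Sigma\|$ is bounded, and $H_p$ converges weakly to a law $H\ne\delta_0$ with at least $k_0$ support points. Moreover, $\liminf p/n>0$ and $p^{k_0-1}/n^{k_0}\to0$.

**Theorem 3** *Under Assumptions* (a) *and* (c)*, $P(\hat s^2>0)\to1$ and*
$$p\{\widehat D(k_0)-D(k_0)\}/\hat s\xrightarrow{D}N(0,1).$$
*Hence the test that rejects when $p\widehat D(k_0)/\hat s$ exceeds an upper normal quantile has the nominal asymptotic size. Its power tends to one if $H$ has more than $k_0$ support points.*

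## 4 Conclusions and Remarks

Under Assumption (a), the unbiased moment estimators obey a single CLT for all dimensions, all covariance matrices and all orders $o(n^{1/3})$. Our results do not decide whether it extends to all orders $o((n\log n)^{1/3})$.

The population mean is taken to be known. Direct evaluation of $T_k$ from the Gram matrix takes $O(kn^k)$ operations, and $\hat V_{kl}$ takes $O((k+l)n^{k+l})$. These costs are polynomial for fixed orders, as in Sect. 3. We claim no fast algorithm for growing orders.

## 5 Proofs

We use the method of moments. Collapsing ladders to a skeleton is a familiar device in random matrix theory [6, 7]. The new step, in Lemma 2, compares every skeleton directly with the variances $\sigma_k^2$, so that no asymptotic information about $\Sigma$ is needed.

### 5.1 Diagram Expansion

Put $Y_i=\mathbf w_i\mathbf w_i^\top-I$, so that $\pi_k=\operatorname{tr}\{(I+Y_{i_1})\Sigma\cdots(I+Y_{i_k})\Sigma\}$. Expanding and recording the cyclic gaps between the factors $Y$ gives

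$$X_k:=T_k-t_k=\sum_{r=1}^kT_{k,r},\qquad T_{k,r}=\frac1{(n)_r}\sum\nolimits^* u_{k,r}(i_1,\dots,i_r),$$

$$u_{k,r}(i_1,\dots,i_r)=\frac kr\sum_{a_1+\dots+a_r=k}\operatorname{tr}(Y_{i_1}\Sigma^{a_1}\cdots Y_{i_r}\Sigma^{a_r}).$$

Fix $q\ge2$ and $k_1,\dots,k_q\le K$. We picture the trace in $T_{k_s,r_s}$ as a labelled *cycle* $s$, on which $r_s$ *visits* (the factors $Y$) alternate with $r_s$ *strands* (the powers of $\Sigma$). The exponent $a_e$ is the *length* of the strand $e$. Two strand ends meet at each visit. A *diagram* $\mathcal D$ consists of the numbers $r_s$ and two partitions:

- The visits are partitioned into *sites*. Each site has $d\ge2$ visits, from $d$ different cycles, and represents one observation.
- The $2d$ ends at each site are partitioned into *blocks* of size at least two. No block consists of just the two ends at one visit.

Let $G$ be the multigraph whose vertices are the blocks and whose edges are the strands. Put

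$$S(G)=\sum_{\ell:V(G)\to\{1,\dots,p\}}\ \prod_{e=uv}(A_e)_{\ell(u)\ell(v)},\qquad A_e=\Sigma^{a_e}.$$

The moment–cumulant formula gives

$$E\prod_{s=1}^qX_{k_s}=\sum_{\mathcal D}\frac{(n)_{|\mathcal D|}}{\prod_s(n)_{r_s}}\prod_s\frac{k_s}{r_s}\prod_{\rm blocks}\kappa_m\sum_aS(G).\tag{4}$$

Here $|\mathcal D|$ is the number of sites, $m$ is the size of a block, $\kappa_m$ is the $m$th cumulant of $w$, and the lengths on cycle $s$ add up to $k_s$. Centering the $Y_i$ removes the sites with one visit and the excluded blocks. If some cycles use a standardized function of $w$ in place of $w$, then (4) holds with joint cumulants.

We only use (4) when $|\kappa_2|\le1$ and $|\kappa_m|\le bK^{(m-4)_+/2}$ for the sizes $m\ge3$ that occur, where $b\ge1$ is a constant. When $K^2/n\to0$, the ratio of falling factorials equals $\{1+O(K^2/n)\}\prod_sn^{-r_s/2}\prod_{\rm sites}n^{1-d/2}$. Each term of (4) is then bounded by a constant times

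$$W(\mathcal D)=\prod_s\frac{k_s}{r_s}n^{-r_s/2}\prod_{\rm sites}n^{1-d/2}\prod_{{\rm blocks},\,m\ge3}bK^{(m-4)_+/2}\sum_a|S(G)|.$$

A *face* is a component of $G$ made of two strands and two blocks of size two. Its strands $e,f$ lie on different cycles, and its value is $t_{a_e+a_f}$.

Call $\mathcal D$ *regular* if every site has two visits and every component has two strands. The cycles of a regular diagram split into pairs of two kinds:

- The two cycles have the same number $r$ of visits and are aligned in one of $2r$ ways, forming a *closed ladder* of $r$ faces. These diagrams contribute $\sigma_{kl}^{(r)}$.
- Both cycles have one visit and share a block of size four. This contributes the last term of (1).

Consequently the sum of $W$ over regular diagrams is $O(\prod_s\sigma_{k_s})$, and their contribution to (4) is

$$\sum_{\rm pairings}\ \prod_{\{s,s'\}}\psi_{k_sk_{s'}}+O(K^2/n)\prod_s\sigma_{k_s}.\tag{5}$$

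### 5.2 Two Lemmas

Let $|B|$ denote the total length of the strands in a subgraph $B$. If the bridges of a connected graph are deleted, we call a resulting component a *leaf* when exactly one bridge was attached to it.

**Lemma 1** *Let $G$ be connected, with all degrees at least two. If $G$ has no bridge, then $|S(G)|\le t_{|G|}$. Otherwise*
$$|S(G)|\le\prod_{{\rm leaves}\ B}t_{2|B|}^{1/2}\prod_{e\ \text{in no leaf}}\lambda_1^{a_e}.$$

*Proof.* We first recall an argument of Mingo and Speicher [13]. Let $G_0$ be a connected graph that has no bridge once an edge $uv$ is added, where $u=v$ is allowed. For arbitrary complex matrices $A_e$ and vectors $x,y$, we claim

$$\Big|\sum_\ell x_{\ell(u)}y_{\ell(v)}\prod_{e=u'v'}(A_e)_{\ell(u')\ell(v')}\Big|\le\|x\|\,\|y\|\prod_e\|A_e\|.\tag{6}$$

Build $G_0$ from a path directed from $u$ to $v$ by attaching ears. Regard $x$ as an input at $u$ and $y$ as an output at $v$. Direct an ear with distinct endpoints in agreement with a topological order. For a closed ear, first split its base vertex into an incoming and an outgoing copy, joined by an identity edge.

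The resulting network is acyclic, and every vertex has an input and an output. A vertex acts as the partial isometry that forces its indices to agree. Composing these maps and the edge matrices in topological order proves (6).

Suppose that $G$ has no bridge. Decompose one matrix $A_f$ into its singular components and apply (6) to $G-f$. This gives $|S(G)|\le\|A_f\|_1\prod_{e\ne f}\|A_e\|$, where $\|\cdot\|_1$ is the trace norm. By continuity we may assume $\Sigma>0$. Taking $A_e=\Sigma^{\zeta_e}$ with complex $\zeta_e$, we get $|S(G)|\le t_{|G|}$ whenever one $\zeta_e$ has real part $|G|$ and the others are imaginary. The three-lines theorem extends this bound to the convex hull of these real parts, which contains $(a_e)$.

Now suppose that $G$ has bridges. A leaf $B$ defines a vector, indexed by the label of the vertex where its bridge is attached. Its squared norm is the graph sum for two copies of $B$ glued at that vertex, and so is at most $t_{2|B|}$.

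Every other component left after deleting the bridges defines a multilinear form in at least two vectors. Treat two of them as $x,y$ in (6), and the others as diagonal matrices on loops. The form then has norm at most $\prod_e\|A_e\|$, the product being over the edges of that component. Contracting along the tree of bridges finishes the proof. ∎

**Lemma 2** *Let $1\le R\le K$ and $\varepsilon=(K^2R/n)^{1/2}$. There are $C,\varepsilon_0>0$, depending only on $q$ and $b$, such that for $\varepsilon\le\varepsilon_0$,*
$$\sum_{\mathcal D\ \text{not regular},\ \max_s r_s\le R}W(\mathcal D)\le C\varepsilon\prod_s\sigma_{k_s}.$$

*Proof.* **Step 1: skeletons.** Call a strand *marked* if it is not in a face. Call a site with $d\ge3$, and each of its visits, *crowded*. A *cut* is a marked strand, or a crowded visit that meets no marked strand.

Every unmarked strand has a partner in its face, and every uncrowded visit has a partner at its site. Partners of adjacent items are adjacent. A cycle without cuts therefore belongs to a closed ladder. Such pairs of cycles factor out of the sum, each contributing at most $\sigma_{k_s}\sigma_{k_{s'}}$. We may thus assume that every cycle $s$ has $\nu_s\ge1$ cuts. Then $\nu_s\le r_s\le R$, and $N:=\sum_s\nu_s\le qR$.

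Since $W$ is invariant under rotation of the labels on a cycle, we may require each cycle to start at a cut. This replaces $k_s/r_s$ by $k_s/\nu_s$, which we bound by $k_s$.

A *run* is a maximal arc of unmarked strands and uncrowded visits. The partner relation matches the runs in pairs, called *ladders*. Each ladder joins two different cycles, in one of two orientations. Let $L$ be the number of ladders.

At a crowded site, let $d_i$ be the number of visits at which exactly $i$ ends belong to faces. The blocks of faces link the visits of the site into *chains*, which are single visits, paths, or closed chains. If $z$ chains are closed, the number of chains is $c=d_0+d_1/2+z$. Between consecutive cuts there is either exactly one run or just one visit counted by $d_0$. Hence

$$N=2L+\sum_{\rm crowded}d_0.\tag{7}$$

The *skeleton* of a diagram records:

1. the sequence of marked strands, crowded visits and runs on each cycle;
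2. the matching of the runs with its orientations, and whether a run consisting of one visit has a block of size four at its site;
3. the grouping of chains into crowded sites, and the blocks at these sites.

The skeleton determines all components other than faces. Together with the number of faces in each ladder, it determines the diagram. We claim that

$$\sum_{\text{skeletons with }N\text{ cuts}}N^{-L-\sum_{\rm crowded}(c-1)}\le C^N.\tag{8}$$

There are at most two crowded visits strictly between consecutive cuts, so item 1 has at most $C^N$ values. Item 2 has at most $(3N)^L$ values. There are at most $3N$ chains, and each is either the first in its site or points to the first. The sum of $N^{-\sum(c-1)}$ over groupings is therefore at most $(1+3N/N)^{3N}$. Since $d\le q$, the blocks give at most $C^N$ further choices. This proves (8).

**Step 2: eigenvalue indices.** Apply Lemma 1 to every component. Each block meets at least two cycles. If all strands of a leaf lie on one cycle $s$, every block of the leaf must therefore carry a bridge. The leaf is then a single loop, $r_s=1$, and the cycle contributes $k_sn^{-1/2}t_{2k_s}^{1/2}\le\sigma_{k_s}$. Set these cycles aside.

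For each other leaf use

$$t_{2|B|}^{1/2}\le\big(t_{|B|}\lambda_1^{|B|}\big)^{1/2}\le K^{-1/2}t_{|B|}+K^{1/2}\lambda_1^{|B|},\tag{9}$$

and select one of the two terms. There are at most $2^N$ selections.

Write every trace as a sum over eigenvalues. Apart from the powers of $K$ in (9), we obtain a sum of products $\prod_e\lambda_{j(e)}^{a_e}$, with the following structure:

- A marked strand is either *fixed*, with $j(e)=1$, or belongs to a *class*. A class is a bridgeless component or a leaf, and its strands share one summation index. Every class meets at least two cycles.
- The indices of the faces in a ladder form a word. We sum over words of all lengths.

**Step 3: deleting strands.** Fix the skeleton and the indices, and consider the smallest index on a cycle. If it occurs in a run, the first run strand carrying it is the *receiver* of the cycle. Otherwise the first marked strand carrying it is the receiver, and we call this strand an *anchor*. The loops set aside in Step 2 also count as anchors.

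We keep all unmarked strands and all anchors. In a class with $M$ strands, of which $h\le1$ are anchors, we keep $2-h$ further strands, so that its two kept strands lie on different cycles. All other marked strands will be deleted.

Call a class *even* if it is a whole component whose blocks all have even size. In an even class with $h\le1$, we choose the kept strands more carefully. Here $M\ge3$, because for $M=2$ the class would consist of two loops, each a whole cycle and hence an anchor. No cycle supplies more than half the ends of an even block. Thus at least two strands of the class lie off any given cycle.

Let $e$ be the anchor if $h=1$, and a longest strand of the class if $h=0$. Let $f$ be a longest strand of the class off the cycle of $e$. Keep $e$ and $f$, and call those of them that are not anchors *weighted*. Call one more strand of the class off the cycle of $e$ *short*. Its length is at most $\sqrt{a_ea_f}$ if $h=0$, and at most $\sqrt{Ka_f}$ if $h=1$.

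There are at most $C^N$ assignments of these roles to the marked strands. Fix one. Delete the strands that are not kept, and add their lengths to the receiver of their cycle. This decreases neither $\prod_e\lambda_{j(e)}^{a_e}$ nor any kept length. The old lengths can be recovered from the new ones and the deleted lengths, each of which is at most $K$.

Each deleted strand also leaves a factor $n^{-1/2}$. The sum over lengths and indices, including the factors $k_sn^{-r_s/2}$, is therefore at most

$$\prod_{\text{deleted, not short}}\frac K{\sqrt n}\ \prod_{\rm short}\frac{K^{h/2}}{\sqrt n}\ \sum_{\text{words, class indices}}\ \prod_sF_s,\tag{10}$$

where

$$F_s=k_sn^{-r/2}\sum_{a_1+\dots+a_r=k_s}\lambda_J^a\prod_{e\ \text{weighted on }s}a_e^{1/2}.$$

Here $J$ is the word of indices of the $r$ kept strands on cycle $s$. We set $F_s=0$ unless $1\le r\le R$. If the cycle has an anchor, we also set $F_s=0$ unless the anchor's letter is smallest in $J$ and occurs at most $\nu_s$ times. This is permitted because that letter does not occur in a run of the cycle.

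**Step 4: separating the cycles.** Every ladder word and every class index is an argument of $F_s$ for at least two values of $s$. Sum out one variable at a time by the Cauchy–Schwarz inequality, as in [8]. This gives $\sum\prod_sF_s\le\prod_s\|F_s\|$, where $\|F_s\|^2$ is the sum of $F_s^2$ over its run words and the indices of its kept marked strands.

Suppose that cycle $s$ has $\nu$ cuts, $\omega$ weighted strands and $\eta\in\{0,1\}$ anchors. We claim that

$$\|F_s\|^2\le C^\nu\sigma_{k_s}^2\,(R/\nu)^\nu\,(K/R)^\omega\,R^{-\eta}.\tag{11}$$

The cycles set aside satisfy this bound with $\nu=\eta=1$. For the others, the Cauchy–Schwarz inequality gives

$$F_s^2\le k_s^2n^{-r}\varphi_{k_s}(J)\sum_a\lambda_J^a\prod_{e\ \rm weighted}a_e .$$

The arguments of $F_s$ are determined by $J$ and the positions of the cuts. Write $J$ around a circle, with $r$ letters and $r$ gaps. A kept marked strand occupies a letter. Every other cut occupies a gap, and a gap may hold several cuts.

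The quantity $\varphi_{k_s}(J)\lambda_J^a$ is invariant under simultaneous rotation of $J$ and $a$. We may therefore let the first cut lie anywhere and divide by $r$. A placement is then determined by the multiset of occupied positions and one of $\nu$ choices of the first cut.

Give each gap weight $1$, and give a letter of length $a_e$ weight $1+a_eR/K$. The letters have total weight at most $2R$. The product $\prod_{\rm weighted}a_e$ is at most $(K/R)^\omega$ times the product of the occupied weights. With $y=\nu/(2R)\le1/2$, the generating function bounds the sum of the latter products over multisets of size $\nu$ by

$$y^{-\nu}\exp(2Ry)(1-y)^{-R}\le(15R/\nu)^\nu .$$

If there is an anchor, it has at most $\nu$ possible positions, and we apply this estimate to the other $\nu-1$ cuts. Since $\sum_rk_s^2r^{-1}n^{-r}\sum_J\varphi_{k_s}(J)^2=\sigma_{k_s}^2/2$, (11) follows.

**Step 5: collecting the factors.** By convexity, $\prod_s\nu_s^{\nu_s}\ge(N/q)^N$. So $\prod_s\|F_s\|$ is at most $C^NN^{-N/2}\prod_s\sigma_{k_s}$ times the following factors: $1$ for each anchor, $\sqrt K$ for each weighted strand, and $\sqrt R$ for every other cut.

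Combining these with (10), a deleted strand that is not short costs $\sqrt R\,K/\sqrt n=\varepsilon$. A class with $M$ strands and $h$ anchors has the following cost:

- If $h\ge2$, it costs $\varepsilon^{M-h}$.
- If $h\le1$ and the class is even, it costs $K^{(2-h)/2}\cdot K^{h/2}\sqrt{R/n}\cdot\varepsilon^{M-3}=\varepsilon^{M-2}$.
- Otherwise it costs at most $K\varepsilon^{M-2}$.

A component that is not even contains at least two blocks of odd size, and a leaf contains at least one. Taking account of (9), we may therefore charge $K^{1/2}$ to each odd block. Every class then costs at most $\varepsilon^{M-\max(h,2)}$, and every fixed strand other than an anchor costs $\varepsilon$. The factors $b$ are absorbed in $C^N$.

Odd blocks, and blocks of size greater than four, occur only at crowded sites. The blocks of such a site carry a total factor $K^\mu$, where

$$\mu=\tfrac12\sum_{\rm blocks}\{(m-4)_++\mathbf 1(m\text{ odd})\}.$$

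By (7),

$$N^{-N/2}=N^{-L-\sum(c-1)}\prod_{\rm crowded}N^{(d_0+d_1)/2+z-1}.$$

The exponents in the product are nonnegative, because $d_0+d_1\ge2$ when $z=0$. Use $N\le qR$, and include the factor $R^{d_2/2}$ from the visits that are cuts. A crowded site then costs at most

$$C(R/n)^{(d-2)/2}R^zK^\mu .$$

This is at most $C\varepsilon^{d-2}$, provided that $z+\mu\le d-2$.

To check this inequality, let $\beta$ be the number of blocks at the site. Each block contributes at most $(m-2)/2$ to $\mu$, so $\mu\le d-\beta$. This suffices when $\beta\ge z+2$. Each closed chain uses at least two blocks of size two, so the only other cases are $(z,\beta)=(0,1)$ and $(1,2)$. In the first, $\mu=d-2$. The second would force $d=2$.

Thus a skeleton with given selections and roles contributes at most

$$C^NN^{-L-\sum(c-1)}\varepsilon^\xi\prod_s\sigma_{k_s},\tag{12}$$

where

$$\xi=\#\{\text{fixed non-anchors}\}+\sum_{\rm classes}\{M-\max(h,2)\}+\sum_{\rm crowded}(d-2).$$

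We need two lower bounds on $\xi$. First, there are at most $q$ anchors. A class with $M\ge3$ has at most $3\{M-\max(h,2)\}$ non-anchors. A class with $M=2$ either consists of anchors or contains an odd block. A crowded site therefore accounts for at most $d$ cut visits and $4d/3$ strands of such classes, and $7d/3\le7(d-2)$. Hence $N\le q+7\xi$.

Second, $\xi\ge1$. If $\xi=0$, there are no crowded sites, all classes are even, and all marked strands are anchors. Each cycle then consists of one marked strand and one run. The marked strands of the two cycles in a ladder form a component with two strands. The diagram is thus regular, which is excluded.

By (8) and (12), the required sum is at most

$$\prod_s\sigma_{k_s}\sum_{N\ge1}C^N\varepsilon^{\max\{1,(N-q)/7\}}\le C'\varepsilon\prod_s\sigma_{k_s}$$

for small $\varepsilon$. ∎

### 5.3 Proof of Theorem 1

Independence gives $E\pi_k=t_k$. Part (i) follows from (5) and Lemma 2 with $q=2$ and $R=K$, where only blocks of sizes two and four occur.

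For the other parts, enlarge $K$ if necessary so that $K\to\infty$ and still $K^3/n\to0$. Let $\tilde w$ be $w\mathbf 1(|w|\le\sqrt K)$, centered and scaled to variance one. A tilde marks a statistic built from these variables. Since

$$Ew^2\mathbf 1(|w|>\sqrt K)\le K^{-1}Ew^4\mathbf 1(|w|>\sqrt K)=o(1/K),$$

we have

$$\rho:=Ew\tilde w=1-\tfrac12E(w-\tilde w)^2=1-o(1/K),\qquad E(w-\tilde w)^4\to0.$$

Also $E|\tilde w|^m\le C_mK^{(m-4)_+/2}$. The cumulants of $\tilde w$ therefore satisfy the bound of Sect. 5.1 for every fixed $q$.

A closed ladder with $r$ sites, joining a $w$-cycle to a $\tilde w$-cycle, has an extra factor $\rho^{2r}$. This is $1-o(1)$ uniformly in $r\le K$. All joint fourth cumulants of $w$ and $\tilde w$ tend to $\Delta$. So the regular diagrams on a pair of cycles contribute $\psi_{kl}+o(\sigma_k\sigma_l)$, whichever variables the two cycles use. Lemma 2 now gives, uniformly in the orders,

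$$E(X_k-\tilde X_k)^2=o(\sigma_k^2),\qquad E\prod_{s=1}^q\tilde X_{k_s}=\sum_{\rm pairings}\prod_{\{s,s'\}}\psi_{k_sk_{s'}}+o\Big(\prod_s\sigma_{k_s}\Big).\tag{13}$$

By multilinearity, every fixed moment of $\sum_k\alpha_k\tilde X_k$ differs by $o(1)$ from that of $N(0,\alpha^\top\Psi\alpha)$. The variances $\alpha^\top\Psi\alpha$ are bounded, so the method of moments applies along subsequences on which they converge. The first relation in (13) removes the truncation. This proves (ii).

For (iii), the average subtracted in $\hat V_{kl}$ has mean $t_kt_l$, which gives unbiasedness. Expanding its two kernels as in Sect. 5.1 yields

$$\hat V_{kl}=X_kX_l-Q,\qquad Q=\sum_{r,r'\ge1}\frac1{(n)_{r+r'}}\sum\nolimits^*u_{k,r}(i_1,\dots,i_r)\,u_{l,r'}(i_{r+1},\dots,i_{r+r'}).$$

A factor $Q$ has the same diagram expansion as $X_kX_l$, with two changes. Its two cycles cannot share a site, and the prefactor changes by $1+O(K^2/n)$. Lemma 2 with $q=4$ shows that, up to $o(\sigma_k^2\sigma_l^2)$,

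$$E(\tilde X_k\tilde X_l)^2=\psi_{kk}\psi_{ll}+2\psi_{kl}^2,$$

while each of $E(\tilde X_k\tilde X_l\tilde Q)$, $E\tilde Q^2$, $E(Q\tilde Q)$ and $EQ^2$ equals $\psi_{kk}\psi_{ll}+\psi_{kl}^2$. The last two expectations have no crowded sites, so they need only four moments of $w$.

Since $E\tilde Q=0$ and $E\tilde X_k\tilde X_l=\psi_{kl}+o(\sigma_k\sigma_l)$, it follows that

$$\|\tilde X_k\tilde X_l-\tilde Q-\psi_{kl}\|_{L^2}+\|Q-\tilde Q\|_{L^2}=o(\sigma_k\sigma_l).$$

By (13), $E|X_kX_l-\tilde X_k\tilde X_l|=o(\sigma_k\sigma_l)$ as well. This proves (iii). The last assertion follows from (2), (ii) and (iii). ∎

### 5.4 Proof of Theorem 2

Fix a small $\theta>0$ and put

$$\delta=\frac{k^2}{\theta n},\qquad\tau=1-\delta,\qquad R=\Big\lceil\frac{4\log(1/\theta)}\delta\Big\rceil,\qquad\Sigma=\operatorname{diag}\Big(1,\sqrt{\tfrac{\tau n}{p-1}}\,I_{p-1}\Big).$$

Then $\delta\to0$, $R/k\to0$ and $k^2R/n\to4\theta\log(1/\theta)$. For small $\theta$, the lower bound on $k$ also gives $k\tau^k\to0$.

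Split $X_k=X'+X''$, where $X'=\sum_{r\le R}T_{k,r}$. The variables $T_{k,r}$ are orthogonal; let $v_r$ be their variances. As $w$ is normal, only blocks of size two contribute. Each component $B$ has value $t_{|B|}$, so all terms in (4) are nonnegative.

**Second and fourth moments.** Let $p\to\infty$ with $n$ fixed. Then $t_2=1+\tau n$, and $t_m\to1$ for $m\ge3$. Expand the limit of $v_r$ by selecting the components of total length two that receive the factor $\tau n$. Selecting all components forces $r=k$ and contributes $2k(\tau n)^k/(n)_k=o(1)$.

Otherwise each cycle has $m\ge1$ unselected strands, which separate its visits into $m$ groups. Start both cycles at such a strand, replacing $(k/r)^2$ by $(k/m)^2$. There are $\binom{r-1}{m-1}$ choices of group sizes on the first cycle. The second cycle traverses these groups in at most $m!\,2^m$ ways. The lengths on each cycle have at most $\binom{k-1}{m-1}$ values, and $\frac km\binom{k-1}{m-1}\le k^m/m!$. These terms therefore total at most

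$$\{1+o(1)\}\sum_{m\ge1}\frac{(2k^2/n)^m}{m!}\binom{r-1}{m-1}\tau^{r-m},$$

uniformly in $r\le k$. Multiplying the sum by $x^r$ and summing over $r\ge1$ gives

$$\exp\Big\{\frac{2k^2x}{n(1-\tau x)}\Big\}-1,\qquad 0<x<1/\tau .$$

This equals $e^{2\theta}-1$ at $x=1$. It equals $e^{4\theta}-1$ at $x=(1-\delta/2)^{-1}$, where $x^{-R}\le\theta^2$.

Choose $p=p_n>n$ so large that the $v_r$ differ from their limits by at most $1/n$ in total. Then $\|\Sigma\|=1$, and for small $\theta$ and large $n$,

$$\sigma_k^2\le EX_k^2\le3\theta,\qquad E(X'')^2\le5\theta^3.$$

Lemma 2 applies with $q=4$, $b=1$ and $K=k$, because $k^2R/n$ is small. It gives $E(X')^4\le C\theta^2$ with an absolute constant $C$.

**Third moment.** For integers $0\le\ell,\ell'\le1/\delta$, take three cycles with $\ell+\ell'+2$, $\ell+1$ and $\ell'+1$ visits. These numbers are at most $R$. Align the first $\ell+1$ visits of the first cycle with the second cycle, and its remaining visits with the third. Give length one to all strands of the $\ell+\ell'$ faces so formed. Each of these faces has value at least $\tau n$, and the rest of the graph has value at least one.

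The two remaining strands of the first cycle have at least $k/2$ choices of lengths. Rotations of the three cycles give distinct diagrams, and so cancel the factors $1/r_s$. The ratio of falling factorials in (4) is at least $n^{-\ell-\ell'-2}$. Hence

$$E(X')^3\ge\frac{k^4}{2n^2}\Big(\sum_{0\le\ell\le1/\delta}\tau^\ell\Big)^2\ge\frac{k^4}{8n^2\delta^2}=\frac{\theta^2}8 .$$

**Conclusion.** Let $(Z,Z')$ be a subsequential weak limit of $(X_k,X')$. Uniform integrability and Fatou's lemma give

$$EZ=0,\quad EZ^2\le3\theta,\quad E(Z-Z')^2\le5\theta^3,\quad E(Z')^4\le C\theta^2,\quad E(Z')^3\ge\theta^2/8.$$

If some affine normalization of $T_k$ converged to $N(0,1)$, convergence of types would make $Z$ normal or identically zero. In either case $EZ^3=0$ and $EZ^4\le27\theta^2$, so

$$\theta^2/8\le E\{(Z')^3-Z^3\}\le\tfrac32\|Z-Z'\|_{L^2}\big(\|Z\|_{L^4}^2+\|Z'\|_{L^4}^2\big)\le C'\theta^{5/2}.$$

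Here $C'$ is absolute, so this is false for small $\theta$. ∎

### 5.5 Proof of Theorem 3

Take $K=2k_0$ and put $B_n=(p/n)^{k_0}$. By (3) and Assumption (c), $\sigma_j=O(B_n)$ for $j\le2k_0$, and $B_n/p\to0$. Thus $\hat\gamma_j-\gamma_j=O_P(B_n/p)=o_P(1)$, and Taylor's formula gives

$$p\{\widehat D(k_0)-D(k_0)\}=\sum_jg_jX_j+o_P(B_n).$$

In (1), each matrix $(\sigma^{(r)}_{kl})$ is nonnegative definite. The matrix with $r=1$ remains so after the last term is added, because $\Delta\ge-2$. Keeping only $r=2k_0$ gives

$$g^\top\Psi g\ge4k_0\,g_{2k_0}^2\,(t_2/n)^{2k_0}=4k_0\,D(k_0-1)^2\,\gamma_2^{2k_0}B_n^2,$$

where $D(0)=1$. Both $D(k_0-1)$ and $\gamma_2$ have positive limits by Assumption (c). Hence $g^\top\Psi g\asymp B_n^2$.

Theorem 1(iii) now shows that $\hat s^2/(g^\top\Psi g)\to1$ in probability, and Theorem 1(ii) with $\alpha=g/B_n$ gives the normal limit. Under the null hypothesis $D(k_0)=0$, which gives the size. If $H$ has more than $k_0$ support points, $D(k_0)$ has a positive limit, and $pD(k_0)/\hat s\to\infty$ in probability. ∎
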